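# THE OPTIMAL HORIZON DEPENDENCE OF LEARNING FEATURE INTERFACES FOR PRESCRIBED CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader can influence a prescribed linear bandit learner by rescaling its features, and can tune the rescaling over repeated deployments. For a follower calibrated to have square-root regret, Anonymous (2027) bound the leader's squared stationarity error by $\widetilde O(T^3M^{-1/2})$, where $T$ is the effective horizon and $M$ is the number of deployments. We improve this to $\widetilde O(TM^{-2/3})$ for the same follower, without requiring discounting or bounded rewards. We also prove that both exponents are optimal, even when trajectories are fully observed and the dimension is $O(\log M)$. The gain in the horizon comes from the follower's own learning: the interface's influence on selected actions has a total budget that does not grow with time. The same argument shows that, in fixed dimension $d$, the minimax error for global optimization is $\widetilde\Theta(\min\{1,T^{d/4}M^{-1/2}\})$. It also determines the trade-off between follower regret and leader accuracy.

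## 1 INTRODUCTION

A platform often controls the inputs of a learning component that it cannot reprogram. Anonymous (2027) model this with a *leader* that rescales the features of a softmax LinUCB *follower* before each deployment. The rescaling preserves the follower's task but changes how it learns. Their algorithm, CILOT, tunes the rescaling by stochastic gradient ascent on the leader's utility.

The two levels place opposite demands on the softmax temperature. The follower must lower it to achieve small regret, and a low temperature makes its decisions sensitive to the interface. At the temperature that gives $\widetilde O(d\sqrt H)$ regret over $H$ rounds, the constants in the CILOT guarantee grow as the cube of the effective horizon $T$. That guarantee therefore calls for order $T^6\epsilon^{-4}$ deployments to reach accuracy $\epsilon$. How much of this cost is unavoidable?

We show that the answer is $T^{3/2}\epsilon^{-3}$, up to logarithms and dimension factors. The existing analysis allows every round to be as sensitive as the worst one. A regression-based follower cannot behave that way. An action's score is sensitive to the interface only in directions where the ridge penalty still competes with the data. Selecting the action adds data in those directions and uses up some of the sensitivity.

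**Contributions.**

- We bound every moment of the first two derivatives of the trajectory log-likelihood. The horizon enters only through the final temperature and confidence width (Theorem 1).
- We obtain stationarity error $\widetilde O(TM^{-2/3})$ with an efficient algorithm, and prove a matching lower bound for all leaders (Theorems 2 and 3).
- We determine the minimax rate for finding a globally optimal interface in fixed dimension (Theorem 4).
- We show that no choice of confidence widths and nonincreasing temperatures improves the resulting trade-off with follower regret. Under covariate diversity, the horizon costs only logarithmic factors (Corollaries 1 and 2).

The table compares bounds on the expected squared projected gradient under the square-root temperature schedule, omitting logarithms and dimension factors.

| Result | Bound |
|---|---|
| CILOT (Anonymous, 2027, Theorem 4) | $T^3M^{-1/2}$ |
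| CILOT, with its step size set by our Theorem 1 | $TM^{-1/2}$ |
| Algorithm 1 (Theorem 2) | $TM^{-2/3}$ |
| Lower bound for $\log^4M\lesssim T\le M^{2/3}$ (Theorem 3) | $TM^{-2/3}$ |

## 2 RELATED WORK

**Tuning and steering bandit learners.** Bandit algorithms have been tuned across tasks by policy gradients (Boutilier et al., 2020) and by empirical risk minimization (Sharma & Suggala, 2025). The closest work is Anonymous (2027). We take from it the model, the raw-coordinate description of the follower, the gradient estimator, and the follower regret bound. Our sensitivity budget is a matrix relative of the elliptical potential lemma (Abbasi-Yadkori et al., 2011; Carpentier et al., 2020), applied here to derivatives of the trajectory law.

**Variance-reduced policy optimization.** The exponent $2/3$ is known for policy gradients (Shen et al., 2019; Paczolay et al., 2026). Our outer loop is a projected form of Hessian-corrected momentum (Tran & Cutkosky, 2022; Fatkhullin et al., 2023), and we claim no novelty for that recursion. These methods do not by themselves give the horizon dependence proved here. Even the sharp worst-case bounds on individual squared scores sum to at least order $T^2$. Faster rates in $M$ are known under bounded importance-weight variance (Montenegro et al., 2026) or gradient domination (Cesani et al., 2026). We assume neither.

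**Lower bounds and global guarantees.** The lower bound of Arjevani et al. (2023) concerns high-dimensional gradient oracles, and that of Paczolay et al. (2026) hides states and actions from the learner. Ours holds within the interface model. It builds on hidden-path constructions (Vavasis, 1993; Bubeck & Mikulincer, 2020) and on the idea of pairing a path with an oppositely directed one to exclude unwanted stationary points (Fearnley et al., 2021).

Our global algorithm is EXP4 (Auer et al., 2002), analyzed through the overlap of the policies as in McMahan & Streeter (2009) and Eldowa et al. (2024). The new step is a sharp bound on this overlap. It uses roots of the likelihood in the manner of Ibragimov & Has'minskii (1981).

## 3 PROBLEM FORMULATION

**Repeated deployments.** The leader picks an interface $v\in\mathcal V=[\alpha,1]^d$, where $0<\alpha<1$. A fresh parameter $\theta^\star$ and contexts $x_1,\dots,x_H$ are drawn. In round $t$ the follower sees $v\odot\phi(x_t,a)$ for each of $K\ge2$ actions, selects $a_t$, and receives

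$$Y_t=\langle\theta^\star,\phi_t\rangle+\varepsilon_t,\qquad \phi_t:=\phi(x_t,a_t).$$

The leader receives $U_t=u(x_t,a_t,Y_t)\in[0,1]$. It knows $\phi$ and the follower's rule, and observes its utilities and the history $h_t=(x_s,a_s,Y_s)_{s\le t}$. Write $\mathcal I_t=\sigma(h_{t-1},x_t)$.

**Assumption 1 (Regularity).** *We have $\|\phi(x,a)\|\le1$ and $\|\theta^\star\|\le S$. Given $(\mathcal I_t,a_t,\theta^\star)$, the noise is centered and $\sigma_Y$-sub-Gaussian. Here $S,\sigma_Y>0$.*

**Assumption 2 (Exogeneity).** *The parameter and contexts are drawn from a fixed law, unaffected by the interface and the actions. The law of $Y_t$ given $(\mathcal I_t,a_t,\theta^\star)$ is the same for all $v$.*

These are the assumptions of Anonymous (2027) without their bound on $|Y_t|$.

**Prescribed follower.** The follower runs ridge regression with parameter $\lambda>0$ on the rescaled features. In raw coordinates, put

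$$\Lambda=\lambda\operatorname{Diag}(v_i^{-2}),\qquad A_t=\Lambda+\sum_{s<t}\phi_s\phi_s^\top,\qquad \widehat\theta_t=A_t^{-1}\sum_{s<t}\phi_sY_s.$$

The follower samples from $\pi_t^v(a)\propto\exp(q_t(a)/\tau_t)$, where

$$q_t(a)=\langle\widehat\theta_t,\phi(x_t,a)\rangle+\beta_tr_t(a),\qquad r_t(a)=\|\phi(x_t,a)\|_{A_t^{-1}}.$$

The temperatures $\tau_t>0$ are deterministic and nonincreasing. Our upper bounds use the widths

$$\beta_t=\frac{\sqrt\lambda S}{\alpha}+\sigma_Y\sqrt{2\log\frac{t(t+1)}{\delta_0}+d\log\Big(1+\frac{t-1}{d\lambda}\Big)},\qquad\delta_0\in(0,1).$$

With these widths, Theorem 2 of Anonymous (2027) bounds the follower's expected pseudo-regret under every interface by

$$\widetilde O(d\sqrt H)+(\log K)\sum_{t\le H}\tau_t.\tag{1}$$

This bound applies to every deployment that our algorithms run.

**Leader objective.** For $\gamma\in(0,1]$, let the weights $\omega_t\propto\gamma^{t-1}$, $t\le H$, sum to one. Define

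$$J(v)=\mathbb E_v\sum_t\omega_tU_t,\qquad J^\star=\max_{\mathcal V}J,\qquad T=\min\{H,(1-\gamma)^{-1}\},$$

with $T=H$ when $\gamma=1$. Stationarity is measured by

$$\mathcal G_\eta(v)=\eta^{-1}\big(\Pi_{\mathcal V}(v+\eta\nabla J(v))-v\big).$$

A leader runs $M\ge3$ adaptively chosen deployments and returns $\widehat v$.

**Conventions.** Constants $c,C>0$ depend only on $\alpha,\lambda,S,\sigma_Y,\delta_0$, and on $\bar\tau$ when $\tau_t=\bar\tau t^{-\nu}$. The subscripts in $C_k$ and $C_d$ indicate additional dependence. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{L^k}$ is taken under the interface in question.

## 4 THE METHOD

We first identify the quantity that limits the follower's sensitivity. We then describe the trajectory estimates and the outer update.

### 4.1 A Sensitivity Budget for the Follower

Define

$$p_t(a)=\Lambda^{1/2}A_t^{-1}\phi(x_t,a),\qquad Q_t=\Lambda^{1/2}A_t^{-1}\Lambda^{1/2}.$$

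The vector $p_t(a)$ controls the first two interface derivatives of $q_t(a)$. The matrix $Q_t$ measures the remaining weight of the ridge penalty and satisfies $0\preceq Q_t\preceq I$. Set

$$\Xi_t=\sum_{s\le t}(\tau_s^{-2}-\tau_{s-1}^{-2})\|Q_s\|,\qquad\text{with }\tau_0^{-2}:=0.$$

**Proposition 1 (Sensitivity budget).** *On every history,*

$$\sum_{s\le t}\tau_s^{-2}\,p_s(a_s)p_s(a_s)^\top\preceq(1+\lambda^{-1})\,\Xi_tI,\qquad \Xi_t\le\tau_t^{-2}.$$

Only selected actions consume the budget, whereas the softmax score involves all actions. The unselected actions enter through conditional expectations, which a martingale inequality controls by the same budget.

### 4.2 Gradient and Curvature Estimates

Let $\mathcal L_t(v)=\prod_{s\le t}\pi_s^v(a_s)$, regarded as a function of $v$ on a fixed history. One deployment at $v$ gives

$$\widehat g(v)=\sum_t\omega_tU_t\frac{\nabla\mathcal L_t(v)}{\mathcal L_t(v)},\qquad \widehat{\mathcal H}(v)=\sum_t\omega_tU_t\frac{\nabla^2\mathcal L_t(v)}{\mathcal L_t(v)}.$$

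These are unbiased for $\nabla J(v)$ and $\nabla^2J(v)$ (Appendix A). The first is the CILOT estimator. We use the second only through a matrix–vector product. By the formulas in Appendix B.2, both cost $O(HKd^2)$ operations, the same order as running the follower.

### 4.3 Interface Updates across Deployments

Let $L$ be the constant in Theorem 1 below.

**Algorithm 1 (Curvature-corrected interface ascent).** Set

$$n=\lfloor M/3\rfloor,\qquad\eta_0=\frac1{4L(d^2n)^{1/3}},\qquad\vartheta=(dn^2)^{-1/3}.$$

1. Choose any $v_1\in\mathcal V$. Let $s_1$ average $n$ independent copies of $\widehat g(v_1)$.
2. For $m=1,\dots,n$, set $v_{m+1}=\Pi_{\mathcal V}(v_m+\eta_0s_m)$ and draw $\widetilde v_m$ uniformly from the segment $[v_m,v_{m+1}]$. Using two fresh deployments, set
$$s_{m+1}=(1-\vartheta)\big(s_m+\widehat{\mathcal H}(\widetilde v_m)(v_{m+1}-v_m)\big)+\vartheta\,\widehat g(v_{m+1}).$$
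3. Return $\widehat v$ drawn uniformly from $v_2,\dots,v_{n+1}$.

## 5 THEORETICAL GUARANTEES

We begin with sensitivity, then give upper and lower bounds for the leader, and finally relate them to follower regret. Assumptions 1 and 2 hold throughout. Define

$$\kappa_t=1+\frac{\beta_t}{\tau_t},\qquad\kappa^2=\sum_t\omega_t\kappa_t^2,\qquad N=\min\{T,\ \tau_{\lceil T/4\rceil}^{-2}\}.$$

**Sensitivity of a whole deployment.** A trajectory of length $t$ obeys bounds of the order one would expect for a single decision at temperature $\tau_t$.

**Theorem 1 (Trajectory sensitivity).** *For every $v\in\mathcal V$, unit vector $z$, $t\le H$, and $k\ge2$,*

$$\|\partial_z\log\mathcal L_t\|_{L^k}\le C_k\kappa_t,\qquad\|\partial_z^2\log\mathcal L_t\|_{L^k}\le C_k\kappa_t^2.\tag{2}$$

*Consequently, for $L=C\kappa^2$,*

$$\|\nabla J\|^2\le L,\qquad\|\nabla^2J\|\le L,\qquad\mathbb E\|\widehat g\|^2\le dL,\qquad\mathbb E\|\widehat{\mathcal H}z\|^2\le dL^2.\tag{3}$$

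*If $\tau_t=\bar\tau t^{-\nu}$ with $0\le\nu\le1/2$, then $\kappa^2\le Cd\,T^{2\nu}\log(eT)$.*

For $\nu=1/2$, the smoothness and second-moment bounds of Anonymous (2027) have order $dT^3$. Substituting (3) into their Theorem 4, with batch size one, already improves CILOT's own guarantee to $\widetilde O(d\kappa^2M^{-1/2})$.

**Leader optimization guarantee.** The next two theorems are the main result.

**Theorem 2 (Projected stationarity).** *Algorithm 1 uses at most $M$ deployments and satisfies*

$$\mathbb E\sup_{\eta>0}\|\mathcal G_\eta(\widehat v)\|^2\le C\kappa^2\Big(\frac dM\Big)^{2/3}.$$

*In particular, for $\tau_t=\bar\tau t^{-1/2}$ the follower has regret $\widetilde O(d\sqrt H)$ in every deployment, and the leader's error is at most*

$$C\,d^{5/3}\,T\log(eT)\,M^{-2/3}.$$

**Theorem 3 (Matching lower bound).** *Fix $K\ge2$, $\gamma\in(0,1]$, any deterministic widths $\beta_t\ge0$, and any nonincreasing temperatures. Suppose that $M\ge C$, $N\ge C\log^4M$, and $d\ge3\lceil10\log_2M\rceil+1$. For every leader there is an environment with $|Y_t|\le\max\{S,\sigma_Y\}$ in which, for all $\eta\in(0,1]$,*

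$$\mathbb E\|\mathcal G_\eta(\widehat v)\|^2\ge\frac{c\,\min\{1,\ NM^{-2/3}\}}{\log^6M}.$$

For $\tau_t=\bar\tau t^{-\nu}$ with $\nu\le1/2$, we have $N\asymp T^{2\nu}$. In logarithmic dimension, the minimax rate is therefore $\widetilde\Theta(T^{2\nu}M^{-2/3})$ whenever $C\log^4M\le T^{2\nu}\le M^{2/3}$.

**Global optimality.** Theorem 1 also limits how many statistically different interfaces there can be.

**Theorem 4 (Global optimization).** *There is a leader whose deployed interfaces satisfy*

$$\frac1M\sum_{m\le M}\mathbb E\big[J^\star-J(v_m)\big]\le C_d\sqrt{\frac{\log(M\kappa)}M\sum_t\omega_t\kappa_t^d}.$$

*Conversely, if $N\ge C_d$, then for every leader there is an environment in which*

$$\mathbb E\big[J^\star-J(\widehat v)\big]\ge c_d\min\Big\{1,\sqrt{N^{d/2}/M}\Big\}.$$

*For fixed $d$, $\tau_t=\bar\tau t^{-1/2}$ and large $T$, the minimax error is thus $\widetilde\Theta(\min\{1,T^{d/4}M^{-1/2}\})$.*

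The leader in this theorem uses computation exponential in $d$.

**Compatibility of the two levels.** Any reduction in the leader's worst-case cost must be paid for in follower regret.

**Corollary 1 (Regret–stationarity trade-off).** *Let $\gamma=1$, $M\ge C$, $d=3\lceil10\log_2M\rceil+1$, and*

$$\max\{\sqrt H,\ HM^{-1/3}\}\le R\le\frac H{C\log^2M}.$$

*The temperature $\tau_t\equiv R/H$ gives follower regret $\widetilde O(R)$ and leader error $\widetilde O((H/R)^2M^{-2/3})$. Conversely, any widths and nonincreasing temperatures that guarantee follower regret at most $R$ force worst-case leader error $\widetilde\Omega((H/R)^2M^{-2/3})$.*

Under a diversity condition of the kind studied by Bastani et al. (2021), this conflict almost disappears.

**Corollary 2 (Diverse contexts).** *Let $\tau_t=\bar\tau t^{-1/2}$. Suppose $\mathbb E_v[\phi_t\phi_t^\top\mid h_{t-1}]\succeq\lambda_0I$ for all $v,t$ and a known $\lambda_0>0$. Then (2), (3), and the upper bounds in Theorems 2 and 4 hold with*

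$$\kappa_t=1+\beta_t\sqrt{\log(edt)/\lambda_0}.$$

*Their dependence on the horizon is then polylogarithmic.*

## 6 CONCLUSION

The follower's learning limits the total influence of its feature interface. This reduces the horizon factor in the leader's stationarity guarantee from $T^3$ to $T$, which is optimal, and it determines the cost of global optimization in fixed dimension. Two questions remain open. We do not show that the polynomial dependence on $d$ in Theorem 2 is optimal. Also, our leader lower bounds use noise whose magnitude depends on the history. The assumptions of Anonymous (2027) permit this, but independent noise may allow faster rates.

## A TECHNICAL TOOLS AND PROOF ROADMAP

Appendix B proves the sensitivity bounds, and Appendix C converts them into stationarity. Appendix D builds the environments for both leader lower bounds. Appendices E and F prove Theorems 3 and 4, and Appendix G proves the corollaries.

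### A.1 Standard inequalities

**(T1) Self-normalized concentration** (Abbasi-Yadkori et al., 2011, Theorem 1, with the determinant–trace inequality). With probability at least $1-\delta$, for all $s$,

$$\Big\|\sum_{j<s}\phi_j\varepsilon_j\Big\|_{A_s^{-1}}^2\le\sigma_Y^2\Big(2\log\frac1\delta+d\log\Big(1+\frac{s-1}{d\lambda}\Big)\Big).$$

**(T2) Martingale inequalities** (Burkholder, 1973). For $k\ge2$, martingale differences $\Delta_s$, and nonnegative variables $Z_s$,

$$\Big\|\sum_s\Delta_s\Big\|_{L^k}\le C_k\Big\|\sum_s\Delta_s^2\Big\|_{L^{k/2}}^{1/2},\qquad\Big\|\sum_s\mathbb E[Z_s\mid\mathcal I_s]\Big\|_{L^k}\le C_k\Big\|\sum_sZ_s\Big\|_{L^k}.$$

**(T3) Morrey's inequality.** For a cube $\mathcal C\subset\mathbb R^d$ of side $h$, a function $g\in C^1(\mathcal C)$, and $k=2d$,

$$\sup_{\mathcal C}|g|^k\le C_dh^{-d}\int_{\mathcal C}\Big(|g|^k+h^k\sum_i|\partial_ig|^k\Big).$$

**(T4) Matrix Chernoff bound** (Tropp, 2011). Consider adapted positive semidefinite $d\times d$ matrices of norm at most one, whose conditional means sum to at least $aI$. Their sum has least eigenvalue at least $a/2$ with probability at least $1-de^{-a/8}$.

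### A.2 Trajectory densities

Let $\mu_t$ be $K^t$ times the law of $h_t$ under uniformly random actions. By Assumption 2, the law of $h_t$ under $v$ has density $\mathcal L_t(v)$ with respect to $\mu_t$.

We have $\mathcal L_t\le1$. By Lemma 1 below, its first two derivatives are bounded, uniformly near $\mathcal V$, by a polynomial in $\max_{s\le t}|Y_s|$. This polynomial is $\mu_t$-integrable by Assumption 1. We may therefore differentiate $J=\sum_t\omega_t\int U_t\mathcal L_t\,d\mu_t$ twice under the integral, which shows that $\widehat g$ and $\widehat{\mathcal H}$ are unbiased.

## B TRAJECTORY SENSITIVITY

### B.1 Proof of Proposition 1

The Sherman–Morrison formula gives

$$Q_s-Q_{s+1}=\frac{p_s(a_s)p_s(a_s)^\top}{1+r_s(a_s)^2},$$

and $r_s(a_s)^2\le1/\lambda$. Summation by parts gives

$$\sum_{s\le t}\tau_s^{-2}(Q_s-Q_{s+1})=\sum_{s\le t}(\tau_s^{-2}-\tau_{s-1}^{-2})Q_s-\tau_t^{-2}Q_{t+1}\preceq\Xi_tI.$$

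Finally, $\|Q_s\|\le1$ implies $\Xi_t\le\tau_t^{-2}$. □

### B.2 Derivatives of the optimistic score

Put $\bar\theta_s=\Lambda^{1/2}\widehat\theta_s$ and $B_s=2\|\bar\theta_s\|+\beta_s$.

**Lemma 1.** *For every unit vector $z$ and action $a$,*

$$\max\{|\partial_zq_s(a)|,\ |\partial_z^2q_s(a)|\}\le4\alpha^{-2}B_s\,\|z\odot p_s(a)\|.$$

*Proof.* If the feature is zero, then $q_s(a)\equiv0$. Otherwise drop the indices and let $D=\operatorname{Diag}(z_i/v_i)$, so that $\|D\|\le1/\alpha$. We have

$$\partial_zD=-D^2,\qquad\partial_z\Lambda^{1/2}=-D\Lambda^{1/2},\qquad\partial_zA^{-1}=2A^{-1}\Lambda^{1/2}D\Lambda^{1/2}A^{-1}.$$

It follows that

$$\partial_zp=(2Q-I)Dp,\qquad\partial_z\bar\theta=(2Q-I)D\bar\theta,\qquad\partial_zr=\frac{p^\top Dp}r,$$

and that $\partial_zq=\langle Dp,w\rangle$ with $w=2\bar\theta+\beta p/r$.

Since $\Lambda\preceq A$, we have $\|p\|\le r$ and $\|2Q-I\|\le1$. Hence $\|w\|\le B$ and

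$$\|\partial_zw\|\le\|D\|(2\|\bar\theta\|+2\beta)\le2\|D\|B.$$

Differentiating again,

$$\partial_z^2q=-\langle D^2p,w\rangle+\langle D(2Q-I)Dp,w\rangle+\langle Dp,\partial_zw\rangle.$$

Thus $|\partial_zq|\le B\|Dp\|$ and $|\partial_z^2q|\le4B\|D\|\|Dp\|$. The bound $\|Dp\|\le\|z\odot p\|/\alpha$ completes the proof. □

### B.3 Proof of Theorem 1

**Step 1: the regression estimate.** We have

$$\bar\theta_s=(I-Q_s)\Lambda^{1/2}\theta^\star+\Lambda^{1/2}A_s^{-1}\sum_{j<s}\phi_j\varepsilon_j.$$

The first term has norm at most $\sqrt\lambda S/\alpha$. The squared norm of the second is at most the left side of (T1). Therefore, with probability at least $1-\delta$,

$$B^\ast:=\max_{s\le t}B_s\le3\beta_t+2\sigma_Y\sqrt{2\log(1/\delta)}.$$

Since $\beta_t\ge\sigma_Y$, this gives $\|B^\ast\|_{L^k}\le C_k\beta_t$.

**Step 2: selected and unselected actions.** Let $Z_s=B_s^2\|z\odot p_s(a_s)\|^2/\tau_s^2$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal I_s]$. Take the $i$-th diagonal entry in Proposition 1, multiply it by $z_i^2$, and sum over $i$. This yields

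$$\sum_{s\le t}Z_s\le(1+\lambda^{-1})(B^\ast)^2\,\Xi_t.$$

Cauchy–Schwarz and the second inequality of (T2) now give

$$\Big\|\sum_{s\le t}(Z_s+\mathbb E_sZ_s)\Big\|_{L^k}\le C_k\beta_t^2\|\Xi_t\|_{L^{2k}}\le C_k\kappa_t^2.\tag{4}$$

**Step 3: the log-likelihood.** Put $q_s'=\partial_zq_s(a_s)/\tau_s$ and $q_s''=\partial_z^2q_s(a_s)/\tau_s$. Differentiating the softmax gives

$$\partial_z\log\mathcal L_t=\sum_{s\le t}(q_s'-\mathbb E_sq_s'),$$

$$\partial_z^2\log\mathcal L_t=\sum_{s\le t}(q_s''-\mathbb E_sq_s'')-\sum_{s\le t}\operatorname{Var}(q_s'\mid\mathcal I_s).$$

The two centered sums are martingales. By Lemma 1, their squared increments are at most $C(Z_s+\mathbb E_sZ_s)$. By (T2) and (4), each has $L^k$ norm at most $C_k\kappa_t$. The sum of variances is at most $C\sum_s\mathbb E_sZ_s$, which (4) also bounds. Since $\kappa_t\ge1$, this proves (2).

**Step 4: the estimators.** Use the identity

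$$\partial_z^2\mathcal L_t/\mathcal L_t=\partial_z^2\log\mathcal L_t+(\partial_z\log\mathcal L_t)^2.$$

Minkowski's inequality and (2) give

$$\|\langle z,\widehat g\rangle\|_{L^2}\le C\sum_t\omega_t\kappa_t\le\sqrt L,\qquad\|z^\top\widehat{\mathcal H}z\|_{L^2}\le L.$$

Taking expectations proves the first two claims of (3). By polarization, $\|\mathbf e_i^\top\widehat{\mathcal H}z\|_{L^2}\le L$ for each basis vector $\mathbf e_i$. Summing squares over coordinates proves the other two claims.

**Step 5: power schedules.** We have $\beta_t^2\le Cd\log(et)$. For $0\le\nu\le1/2$, it follows that

$$\kappa_t^2\le Cd\,T^{2\nu}\log(eT)\,(1+t/T)^2.\tag{5}$$

Also $\sum_{t>xT}\omega_t\le e^{1-x}$ for $x\ge0$. Every moment of $t/T$ under $\omega$ is therefore bounded independently of $H$ and $\gamma$, and averaging (5) finishes the proof. □

## C OUTER-LOOP CONVERGENCE

*Proof of Theorem 2.* Let $\mathcal R(v)$ be the distance from $\nabla J(v)$ to the normal cone of $\mathcal V$ at $v$. Projection is nonexpansive, so $\|\mathcal G_\eta(v)\|\le\mathcal R(v)$ for every $\eta>0$. If $d>n$, the theorem follows from $\mathcal R^2\le\|\nabla J\|^2\le L$. Assume $d\le n$ and put $E=L(d/n)^{2/3}$.

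Define $\xi_m=s_m-\nabla J(v_m)$ and $u_m=(v_{m+1}-v_m)/\eta_0$. Let $\bar\xi$ and $\bar u$ be the averages over $m\le n$ of $\mathbb E\|\xi_m\|^2$ and $\mathbb E\|u_m\|^2$.

**Step 1: tracking.** Given the past, the curvature correction has mean $\nabla J(v_{m+1})-\nabla J(v_m)$ and is independent of the new gradient sample. By (3),

$$\mathbb E\|\xi_{m+1}\|^2\le(1-\vartheta)\mathbb E\|\xi_m\|^2+dL^2\eta_0^2\,\mathbb E\|u_m\|^2+\vartheta^2dL.$$

Sum over $m$, using $\mathbb E\|\xi_1\|^2\le dL/n$ and $\vartheta=16dL^2\eta_0^2$:

$$\bar\xi\le\frac{\bar u}{16}+\frac{dL}{\vartheta n^2}+\vartheta dL\le\frac{\bar u}{16}+2E.$$

**Step 2: ascent.** The projection gives $\langle s_m,u_m\rangle\ge\|u_m\|^2$. Since $L\eta_0\le1/4$, smoothness and Young's inequality yield

$$J(v_{m+1})-J(v_m)\ge\tfrac12\eta_0\|u_m\|^2-\eta_0\|\xi_m\|^2.$$

As $0\le J\le1$, summation gives $\bar u\le2/(\eta_0n)+2\bar\xi=8E+2\bar\xi$. Together with Step 1, this implies $\bar u\le14E$ and $\bar\xi\le3E$.

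**Step 3: stationarity.** The vector $s_m-u_m$ lies in the normal cone at $v_{m+1}$. Hence $\mathcal R(v_{m+1})\le\|\xi_m\|+\frac54\|u_m\|$, and so $\mathbb E\mathcal R(\widehat v)^2\le50E$. The special case follows from Theorem 1 and (1). □

## D A PROBING ENVIRONMENT

The construction below makes the follower measure each interface coordinate with error of order $n^{-1/2}$. The leader's payoff can then be any function of these measurements.

**Lemma 2.** *Let $1\le n\le c_0N/d$ be an integer, where $c_0=\min\{1/16,S^2\}$. There are functions $\pi_{ik}:[\alpha,1]\to[1/2,15/16]$ with $0<c_1\le\pi_{ik}'\le c_2$, and a number $\Omega\in[1/5,1]$, with the following property. For every $F:\{0,\dots,n\}^d\to[0,1]$ there is an environment in which a deployment reveals only:*

- *independent bits $I_{ik}\sim\operatorname{Bernoulli}(\pi_{ik}(v_i))$, for $i\le d$ and $k\le n$;*
- *one further bit with conditional mean $F(X)$, where $X_i=\sum_kI_{ik}$;*
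- *independent randomness unrelated to $F$.*

*In this environment $J(v)=\Omega\,\mathbb E_vF(X)$, Assumptions 1 and 2 hold, and $|Y_t|\le\max\{S,\sigma_Y\}$.*

*Proof.* Let the context be the round number, and let $\theta^\star=(S/\sqrt d)\mathbf 1$. Features and noise are zero unless stated otherwise.

**Probing.** Starting at round $\lceil T/4\rceil$, assign a block of $n+1$ rounds to each coordinate $i$. Since $d(n+1)\le T/8$, all blocks end by round $T/2$.

In the first round of block $i$, every action has feature $\mathbf e_i$. In each remaining round $t$, let $\lceil K/2\rceil$ actions have feature $(\tau_t\sqrt d/S)\mathbf e_i$, and give the others its negative. The squared lengths over these $n$ rounds sum to at most one. Let $I_{ik}$ indicate that a positive feature is selected in the $k$-th such round.

Both signs produce the same regression update, so the follower's state is deterministic and $A_t$ is diagonal. Before the $k$-th probe, $(A_t)_{ii}=\varsigma_{ik}+\lambda v_i^{-2}$ for a constant $\varsigma_{ik}\in[1,2]$. Both signs also receive the same confidence bonus. The bits are therefore independent, with

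$$\pi_{ik}(v_i)=\operatorname{sigmoid}\Big(\frac{2\varsigma_{ik}}{\varsigma_{ik}+\lambda v_i^{-2}}+\log\frac{\lceil K/2\rceil}{\lfloor K/2\rfloor}\Big).$$

The argument lies in $[0,2+\log2]$. Its derivative lies between positive constants that depend only on $\alpha$ and $\lambda$. This gives the bounds on $\pi_{ik}$ and $\pi_{ik}'$.

**Payoff.** In the first round after $T/2$, let the noise have magnitude $\sigma_Y$ with probability $F(X)$, and magnitude zero otherwise. Repeat that magnitude in all later rounds, always with an independent fair sign. This noise is conditionally centered and $\sigma_Y$-sub-Gaussian, and its law given the history does not involve $v$.

Set $U_t=\mathbf 1\{t>T/2,\ Y_t\ne0\}$ and $\Omega=\sum_{t>T/2}\omega_t$. Since $\sum_{t=0}^{H-1}\gamma^t\ge(1-e^{-1})T$, we have $1-\Omega\le\omega_1T/2\le4/5$. □

We also need the derivatives of an expectation over $X$. Define

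$$\rho_{+\mathbf e_i}=\sum_k\frac{\pi_{ik}'}{1-\pi_{ik}}(1-I_{ik}),\qquad\rho_{-\mathbf e_i}=\sum_k\frac{\pi_{ik}'}{\pi_{ik}}I_{ik}.$$

For $g:\mathbb Z^d\to\mathbb R$, the derivative of $\mathbb Eg(X)$ with respect to $\pi_{ik}$ is the expected change in $g$ when $I_{ik}$ is switched from zero to one. Conditioning on $I_{ik}=0$ or on $I_{ik}=1$ therefore gives, for $\mathbf e=\pm\mathbf e_i$,

$$\langle\nabla_v\mathbb E_vg(X),\mathbf e\rangle=\mathbb E_v\big[\rho_{\mathbf e}\,(g(X+\mathbf e)-g(X))\big].\tag{6}$$

Put $\rho_0=c_1n/32$ and $C_0=512c_2/c_1$. We always have $0\le\rho_{\mathbf e}\le C_0\rho_0$. We also have $\rho_{\mathbf e}\ge\rho_0$ whenever $n/32\le X_i\le31n/32$.

## E PROOF OF THEOREM 3

In this appendix set

$$m=\lceil10\log_2M\rceil,\qquad\ell=\lceil M^{1/3}\rceil,\qquad\epsilon=\frac1{10^4m\ell},\qquad\epsilon_\ast=\frac{\epsilon}{48C_0^2}.$$

We may take $d=3m+1$, since extra feature coordinates can be set to zero. We construct a function with a hidden path of $\ell$ stages. Every stage takes about $\ell^2$ observations to pass, and no point is nearly stationary unless it reveals the end of the path.

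### E.1 The hard function

Write a point of $\mathbb R^d$ as $x=(x^0,x^1,x^2,y)$, with three *registers* in $\mathbb R^m$ and a scalar $y$. Register indices are taken modulo three. Let $[\,\cdot\,]_a^b$ denote clipping to $[a,b]$.

Draw independent uniform *secrets* $s_{-1},\dots,s_\ell\in\{\pm1\}^m$, and define

$$P_j=\sum_{i\le m}(1-s_{j,i}x_i^j)_+,\qquad D_j=\sum_{i\le m}s_{j,i}[x_i^j]_{-7}^7,\qquad D_{-2}=D_{\ell+1}=0.$$

Put $b=[y]_0^1$. Let $\psi_0=b+(y-1)_+/10$, and let $\psi_j=y_+$ for $j\ge1$. The *main terms* are

$$W_j=-\psi_j-P_{j-1}-P_j\quad(0\le j\le\ell),\qquad W_\ast=-3+\tfrac14[y]_{-7}^4.$$

Let $\Gamma(x)=2\epsilon\sum_{i\le d}(|x_i|-5)_+$, where the sum runs over all $d$ coordinates. Define the *pieces*

$$f_j=W_j+\epsilon(1-b)(40mj+D_j+D_{j+1})+\epsilon b(-40mj+D_{j-1}+D_{j-2})-\Gamma,$$

$$f_\ast=W_\ast+\epsilon_\ast(D_{-1}+D_0)-\Gamma,$$

and set $f=\max\{f_\ast,f_0,\dots,f_\ell\}$.

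Piece $j$ holds two registers in place and weakly guides the third. The guide points forward along the path when $y$ is small and backward when $y$ is large. The piece $f_\ast$ leads to the start of the path.

The following bounds are immediate from the definitions.

- Each main term is 1-Lipschitz in the $\ell_1$ norm, and $W_\ast\in[-4.75,-2]$.
- In each piece, the terms other than the main term and $\Gamma$ total at most $0.01$ in absolute value. Their slope has magnitude at most $\epsilon$ in a register coordinate and at most $0.02$ in $y$.
- Every coordinate slope of $f$ has magnitude at most $2$.
- On $[-\ell,\ell]^d$ we have $\frac12+\frac f{20}\in[\frac14,\frac34]$.

Say that $x$ *touches* $s_j$ if $P_j(x)\le5$. If $x$ does not touch $s_j$, then $f_j(x)<f_\ast(x)$. Touching allows at most five coordinates with $s_{j,i}x_i^j\le0$. Hence a point independent of $s_j$ touches it with probability at most

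$$\delta_\ast:=(m+1)^52^{-m}.$$

Call the secrets *separated* if all their pairwise Hamming distances exceed five. This fails with probability at most $(\ell+2)^2\delta_\ast$. When they are separated, no point touches two secrets belonging to the same register, because then $P_j+P_{j'}\ge12$.

### E.2 Ascent directions

Fix a center $\bar x$ with last coordinate $\bar y$. Let $\mathcal B$ be the $\ell_\infty$ ball of radius $r=1/(100d)$ around it. A piece is *live* if it attains the maximum somewhere in $\mathcal B$. For a signed coordinate direction $\mathbf e$, let $\operatorname{sl}_{\mathbf e}(f_a)$ be the infimum of the difference quotients of $f_a$ in that direction within $\mathcal B$.

**Lemma 3.** *Suppose the secrets are separated and $\bar x$ does not touch $s_\ell$. There is a list of at most three signed coordinate directions $\mathbf e$, with weights $\zeta_{\mathbf e}\in(0,1]$, such that:*

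1. *a listed direction in a coordinate with $|\bar x_i|\ge6$ points toward zero;*
2. *for every live piece $f_a$ and all multipliers $\varrho_{\mathbf e}\in[1,C_0]$,*
$$\sum_{\mathbf e}\zeta_{\mathbf e}\varrho_{\mathbf e}\operatorname{sl}_{\mathbf e}(f_a)\ge\epsilon_\ast.$$

*Proof.* Directions have weight one unless stated otherwise.

If some $|\bar x_i|\ge6$, move that coordinate toward zero. No main term decreases, and $-\Gamma$ has slope $2\epsilon$. Every piece then has slope at least $\epsilon$. We may therefore assume $\|\bar x\|_\infty<6$. None of the moves used below increases $\Gamma$.

By the bounds in E.1, a live piece $f_a$ satisfies

$$W_a(\bar x)\ge W_{a'}(\bar x)-0.04\qquad\text{for every }a'.\tag{7}$$

Taking $a'=\ast$ shows that if $f_j$ is live, then $\bar x$ touches $s_{j-1}$ and $s_j$. In particular, $f_\ell$ is not live. Suppose $f_j$ and $f_{j'}$ are both live. By separation, $j'\equiv j\pmod3$ forces $j'=j$, and $j'\equiv j+1\pmod3$ forces $j'=j+1$. So at most two numbered pieces are live, and they are consecutive.

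A *push toward $s_k$* is the direction $s_{k,i}$ in a coordinate of register $k$ that satisfies $s_{k,i}\bar x_i^k<2$. Along it, $D_k$ has slope one and $P_k$ does not increase. If there is no such push, then $P_k=0$ throughout $\mathcal B$. We also use the following fact.

**(∗)** If $P_{k-1}(\bar x)+P_k(\bar x)\ge0.4$, then one of the $2m$ summands exceeds $r$ and so stays positive on $\mathcal B$. The corresponding push gives $f_k$ slope at least $1-\epsilon$. It does not decrease $W_{k-1}$ or $W_{k+1}$, so it gives the neighboring pieces slope at least $-\epsilon$.

**Case 1: $f_\ast$ is not live and $\bar y\ge1/10$.** Decrease $y$. Every live piece has slope at least $0.1-0.02$.

**Case 2: $f_\ast$ is not live and $\bar y<1/10$.** On $\mathcal B$ we have $b\le1/8$, and all the $\psi_k$ coincide. Let $j<\ell$ be the smallest live index. If there were no push toward $s_{j+1}$, then throughout $\mathcal B$,

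$$f_{j+1}-f_j\ge P_{j-1}+\epsilon\big(40m(1-2b)-28m\big)>0.$$

This contradicts the liveness of $f_j$, so such a push exists. Along it, both $f_j$ and $f_{j+1}$ have slope at least $\frac78\epsilon-\frac18\epsilon$.

**Case 3: $f_\ast$ is live and no $f_j$ with $j\ge1$ is live.** At $\bar x$ we have $\psi_0\le1.5$ and $W_\ast\le-2$. By (7) with $a=\ast$ and $a'=0$, we get $P_{-1}+P_0\ge0.4$. The push from (∗) gives $f_0$ slope at least $1-\epsilon$, and gives $f_\ast$ slope at least $\epsilon_\ast$.

**Case 4: $f_\ast$ is live and the largest live index is $j\ge1$.** Here (7) forces $\bar y<3$. We first choose at most two pushes whose slopes, after multiplication by the $\varrho_{\mathbf e}$, sum to at least $\epsilon$ for every live numbered piece.

- Suppose $\bar y\ge2$, so that $b=1$ on $\mathcal B$. If there were no push toward $s_{j-2}$, then $f_{j-1}-f_j\ge P_j+\epsilon(40m-28m)>0$ on $\mathcal B$, since $\psi_{j-1}\le\psi_j$. This is a contradiction. So such a push exists, and it gives both $f_j$ and $f_{j-1}$ slope at least $\epsilon$.
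- Suppose $\bar y<2$. At $\bar x$ we have $W_\ast\le-2.5$ and $\psi_k\le2$. By (7) with $a=\ast$, fact (∗) applies to each live index $k$. Take one push for each. For every live numbered piece, the sum is at least $1-\epsilon-C_0\epsilon\ge\epsilon$ when $M$ is large.

Now add the direction that increases $y$, with weight $\epsilon/(4C_0)$. Along it, numbered pieces have slope at least $-2$, and $f_\ast$ has slope at least $1/4$. For a live numbered piece the total is at least $\epsilon/2$. For $f_\ast$ it is at least

$$\frac\epsilon{16C_0}-2C_0\epsilon_\ast=\frac\epsilon{48C_0}\ge\epsilon_\ast.\qquad\square$$

### E.3 The end of the path stays hidden

**Lemma 4.** *Consider a randomized algorithm that makes $M+1$ adaptive queries in $[-\ell,\ell]^d$. Each of the first $M$ is answered by a bit with mean $\frac12+\frac{f(x)}{20}$. For large $M$, the probability that some query touches $s_\ell$ is at most $1/4$.*

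*Proof.* Let $\sigma_j$ be the index of the first query that touches one of $s_j,\dots,s_\ell$, with $\sigma_j=\infty$ if there is none. For $1\le j\le\ell$, let $E_j$ be the event that $\sigma_j<\infty$ and at most $\ell^2$ earlier queries touch $s_{j-1}$.

Suppose $\sigma_\ell<\infty$ and no $E_j$ occurs. Downward induction gives $\sigma_{j-1}<\sigma_j-\ell^2$ for all $j$. Then $\sigma_0<M+1-\ell^3\le1$, which is impossible. It therefore suffices to bound each $\mathbb P(E_j)$.

Form $f^{(j)}$ from $f$ by deleting the pieces $f_j,\dots,f_\ell$ and the term $D_j$ in $f_{j-1}$. Let $\mathbb Q$ be the experiment whose answers are based on $f^{(j)}$. Under $\mathbb Q$ the queries are independent of $s_j,\dots,s_\ell$, so

$$\mathbb Q(E_j)\le(M+1)\,\ell\,\delta_\ast.$$

Stop both experiments just before answering the first query that touches one of $s_j,\dots,s_\ell$, or is the $(\ell^2+1)$-st to touch $s_{j-1}$, or is the last query. The secrets and the stopped transcript, including that unanswered query, determine $E_j$.

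At an answered query, $f=f^{(j)}$ unless the query touches $s_{j-1}$. In that case $|f-f^{(j)}|\le7m\epsilon\le1/\ell$. So at most $\ell^2$ answers have a nonzero conditional $\chi^2$-divergence, and each such divergence is at most $\ell^{-2}$.

Let $Z$ be the likelihood ratio of the stopped experiments. The running squared ratio, divided by the product of the factors $1+\chi^2$, is a $\mathbb Q$-martingale with mean one. Hence $\mathbb E_{\mathbb Q}Z^2\le(1+\ell^{-2})^{\ell^2}\le e$. By Cauchy–Schwarz,

$$\sum_{j\le\ell}\mathbb P(E_j)\le\ell\sqrt{e(M+1)\ell\,\delta_\ast}\le\frac14.\qquad\square$$

### E.4 Return to interfaces

Set

$$n=\Big\lfloor\frac{c_0\min\{N,M^{2/3}\}}d\Big\rfloor,\qquad w=200d\sqrt{2n\log M}.$$

By taking the constant in the theorem large, we can make $n/\log^3M$ exceed any given constant. In particular, we may assume $\sqrt{2n\log M}\le n/32$ and $6w/(c_1n)\le(1-\alpha)/4$.

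Let $v^\circ$ be the center of $\mathcal V$. Apply Lemma 2 with

$$x(X)=\frac{X-\mathbb E_{v^\circ}X}w,\qquad F(X)=\frac12+\frac{f(x(X))}{20}.$$

This is a valid choice because $\|x(X)\|_\infty\le n/w\le\ell$.

Any leader now defines an algorithm as in Lemma 4. That algorithm simulates the probe bits, queries $x(X)$ in each deployment, and finally queries $\bar x=\mathbb E_{\widehat v}\,x(X)$. Thus, with probability at least $1/2$, the secrets are separated and $\bar x$ does not touch $s_\ell$. Fix such an outcome and take the directions from Lemma 3.

Consider a fresh draw of $X$ at $\widehat v$. By Hoeffding's inequality, $\|X-\mathbb EX\|_\infty\le\sqrt{2n\log M}$ except with probability $2dM^{-4}$. On this event, $x=x(X)$ and every $x+\mathbf e/w$ lie in $\mathcal B$, and $\rho_{\mathbf e}/\rho_0\in[1,C_0]$. A piece $f_a$ that attains the maximum at $x$ is live, and for every direction,

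$$f(x+\mathbf e/w)-f(x)\ge f_a(x+\mathbf e/w)-f_a(x)\ge\operatorname{sl}_{\mathbf e}(f_a)/w.$$

Apply (6), using Lemma 3 on this event and the slope bound $2$ on its complement:

$$\sum_{\mathbf e}\zeta_{\mathbf e}\langle\nabla J(\widehat v),\mathbf e\rangle\ge\frac{\Omega\rho_0}{20w}\big(\epsilon_\ast-CdM^{-4}\big)\ge\frac{c\sqrt n}{M^{1/3}\log^{5/2}M}.$$

One of the at most three directions therefore has derivative at least a third of the right side.

We check that this direction has room inside $\mathcal V$. The coordinate $\bar x_i$ has the sign of $\widehat v_i-v_i^\circ$. If $|\bar x_i|\ge6$, the direction points toward $v_i^\circ$. Otherwise $|\widehat v_i-v_i^\circ|\le6w/(c_1n)\le(1-\alpha)/4$. In both cases one can move a distance $(1-\alpha)/4$ along it. Projection onto a box acts coordinatewise, so for $\eta\le1$,

$$\|\mathcal G_\eta(\widehat v)\|^2\ge c\min\Big\{1,\frac n{M^{2/3}\log^5M}\Big\}\ge\frac{c'\min\{1,NM^{-2/3}\}}{\log^6M}.$$

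Averaging over the secrets yields a fixed environment in which this holds with probability at least $1/2$. □

## F PROOF OF THEOREM 4

### F.1 Upper bound

**Step 1: overlap of the trajectory laws.** Partition $\mathcal V$ into $\lceil\kappa_t\rceil^d$ cubes of side $h\le1/\kappa_t$. On each cube apply (T3) to $g=\mathcal L_t^{1/k}$ with $k=2d$. Here

$$|\partial_ig|^k=k^{-k}\mathcal L_t\,|\partial_i\log\mathcal L_t|^k.$$

After integration against $\mu_t$, the bound (2) shows that each cube contributes at most $C_d$. Hence

$$\int\sup_{v\in\mathcal V}\mathcal L_t(v)\,d\mu_t\le C_d\kappa_t^d.\tag{8}$$

**Step 2: exponential weights.** Take a $(M\sqrt L)^{-1}$-net $\mathcal N$ of $\mathcal V$ with $\log|\mathcal N|\le C_d\log(M\kappa)$. By (3), it contains a point of value at least $J^\star-1/M$. In deployment $m$, draw $v_m$ from

$$w_m(v)\propto\exp\Big(-\eta\sum_{j<m}\widehat c_j(v)\Big),\qquad v\in\mathcal N,$$

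where the loss estimate computed from the $m$-th trajectory is

$$\widehat c_m(v)=\sum_t\omega_t(1-U_t)\frac{\mathcal L_t(v)}{\bar{\mathcal L}_t},\qquad\bar{\mathcal L}_t=\sum_{v'}w_m(v')\mathcal L_t(v').$$

Given the earlier deployments, $h_t$ has density $\bar{\mathcal L}_t$. So $\widehat c_m(v)$ is nonnegative and unbiased for $1-J(v)$. By Jensen's inequality and (8), its conditional second moments satisfy

$$\mathbb E\sum_vw_m(v)\widehat c_m(v)^2\le\sum_t\omega_t\int\frac{\sum_vw_m(v)\mathcal L_t(v)^2}{\bar{\mathcal L}_t}\,d\mu_t\le\mathcal K:=C_d\sum_t\omega_t\kappa_t^d.$$

The usual potential argument, based on $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives for each $v\in\mathcal N$

$$\sum_m\big(\langle w_m,\widehat c_m\rangle-\widehat c_m(v)\big)\le\frac{\log|\mathcal N|}\eta+\frac\eta2\sum_m\langle w_m,\widehat c_m^{\,2}\rangle.$$

Take expectations and optimize $\eta$. The total regret is at most $1+\sqrt{2M\mathcal K\log|\mathcal N|}$, which proves the stated bound. Returning a uniformly chosen $v_m$ gives the same bound for $\widehat v$. For the square-root schedule, (5) gives $\mathcal K\le C_d(T\log(eT))^{d/2}$. □

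### F.2 Lower bound

Apply Lemma 2 with $n=\lfloor c_0N/d\rfloor$. The mean of $X_i$ has derivative at least $c_1n$ in $v_i$. We can therefore choose at least $c\sqrt{n/d}$ values of $v_i$ whose means are more than $2\sqrt{nd}$ apart.

Taking intervals of half-width $\sqrt{nd}$ around these means produces $G\ge c_dN^{d/2}$ disjoint boxes. We have $G\ge4$ when $N\ge C_d$. By Chebyshev's inequality and a union bound, each box contains $X$ with probability at least $3/4$ under some interface.

Let $\delta=\frac18\min\{1,\sqrt{G/M}\}$. Let $\mathbb P_j$ be the experiment with $F=\frac12+\delta\mathbf 1_{\text{box }j}$, and let $\mathbb P_0$ be the experiment with $F\equiv\frac12$. If $n_j$ counts the deployments in which $X$ lies in box $j$, then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\delta^2\,\mathbb E_0n_j,\qquad\sum_jn_j\le M.$$

Let $X'$ be a fresh draw at $\widehat v$. Pinsker's and Jensen's inequalities give

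$$\frac1G\sum_j\mathbb P_j(X'\in\text{box }j)\le\frac1G+\sqrt{\frac{2\delta^2M}G}<\frac12.$$

For some $j$, the expected optimality gap is therefore at least $\Omega\delta/4$. □

## G PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The upper bounds follow from (1) and Theorem 2.

For the converse, take $\theta^\star=S\mathbf e_1$ and zero noise. In round $t$, give $\lceil K/2\rceil$ actions the feature $\min\{1,\tau_t/S\}\mathbf e_1$, and give the others its negative. The bonuses coincide and $\widehat\theta_{t,1}\in[0,S]$, so the logits differ by at most two. A negative feature is therefore selected with probability at least $(1+2e^2)^{-1}\ge1/16$. Consequently,

$$R\ge\frac18\sum_t\min\{S,\tau_t\}\ge\frac H{32}\min\{S,\tau_{\lceil H/4\rceil}\}.$$

The upper limit on $R$ ensures that $R<SH/32$. Hence $\tau_{\lceil H/4\rceil}\le32R/H$. Since $R\ge\sqrt H$, we obtain $N\ge(H/R)^2/1024$. Theorem 3 now applies, and $(H/R)^2\le M^{2/3}$ gives the stated bound. □

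*Proof of Corollary 2.* For this schedule, $\Xi_t=\bar\tau^{-2}\sum_{s\le t}\|Q_s\|$. For $s\ge2$, (T4) gives

$$\|Q_s\|\le\frac{2\lambda}{\alpha^2\lambda_0(s-1)}$$

except with probability $de^{-\lambda_0(s-1)/8}$. We always have $\|Q_s\|\le1$. By Minkowski's inequality,

$$\|\Xi_t\|_{L^k}\le\frac{C\log(et)}{\lambda_0}+C\sum_{s\ge1}\min\big\{1,de^{-\lambda_0(s-1)/8}\big\}^{1/k}\le\frac{C_k\log(edt)}{\lambda_0}.$$

Thus (4) holds with the new $\kappa_t$. The bounds (2) and (3), and the upper-bound arguments in Appendices C and F.1, use only (4) and $\kappa_t\ge1$. □
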